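\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Dissipative Planar Neural Dynamics from Eigenvalues Alone:\\
A Sharp Discrete Markus--Yamabe Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine exactly how small the eigenvalues of the local
linear operators of a discrete-time system must be to guarantee its global
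stability. A spectral radius below one is known to be insufficient, even in the
plane. We prove that every Lipschitz or $C^1$ map of the plane whose Jacobians
have spectral radius at most $r<r^\star=(\sqrt{13}-3)/2\approx0.3028$ has a
globally asymptotically stable fixed point, and is dissipative with respect to
additive inputs. The Jacobians may have arbitrarily large norms, and the result
covers two-state neural dynamics of any depth and width. The constant is
optimal: a bias-free ReLU network whose local eigenvalues all equal
$\pm r^\star$ has an orbit of period three, and smooth diffeomorphisms with such
an orbit exist for every larger spectral radius. With three states, even a ReLU
network whose local operators are all nilpotent can oscillate.
\end{abstract}

\section{Introduction}

Deep neural networks are widely used as models of dynamical systems, and their
use in control calls for guarantees on their long-term behavior. Drgo\v{n}a,
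Tuor, Vasisht and Vrabie~\cite{drgona} write a network in the pointwise affine
form $f_\theta(x)=A^\star(x)x+b^\star(x)$ and prove dissipativity when
$\|A^\star(x)\|_2<1$. Their case studies, which have two states, also examine
the \emph{eigenvalues} of $A^\star(x)$ and relate them empirically to the
attractors of the network. Unlike norms, eigenvalues are unchanged by a linear
change of the state coordinates. This raises the question of whether they can
certify anything by themselves.

For ReLU networks $A^\star(x)$ is the Jacobian, so the question is a
quantitative form of the discrete Markus--Yamabe problem of
LaSalle~\cite{lasalle}. The original problem asks whether eigenvalues inside the
unit disc force a fixed point to attract globally, and its answer is
negative~\cite{cgm99}. We show that in the plane the answer becomes positive for
a smaller disc, and that the optimal radius is
\begin{equation}\label{eq:rstar}
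 r^\star=\frac{\sqrt{13}-3}{2}=0.30277\ldots,
 \qquad\text{the positive root of } r^2+3r=1 .
\end{equation}
The contributions are the following:
\begin{itemize}
 \item Global asymptotic stability and dissipativity of every Lipschitz or $C^1$
 planar map whose local eigenvalues lie in a disc $|\lambda|\le r<r^\star$
 (Theorem~\ref{thm:main}).
 \item A convex storage function for two-state ReLU networks, with the optimal
 worst-case decay rate (Corollary~\ref{cor:relu}).
 \item A sharp bound on how much a planar map can expand a convex set, in terms
 of its eigenvalues alone (Proposition~\ref{prop:expansion}).
 \item Explicit systems showing that neither the constant nor the dimension can
 be increased (Section~\ref{sec:cases}).
\end{itemize}

\section{Related Work}

Most stability guarantees for neural dynamics bound a norm or exhibit a Lyapunov
function. Besides~\cite{drgona}, examples include semidefinite Lipschitz
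bounds~\cite{fazlyab} and learned Lyapunov functions~\cite{manek}. Networks with
norm-constrained layers were recently shown to approximate all nonexpansive
maps~\cite{goujon,murari}. The maps covered here need not be nonexpansive in any
norm.

In continuous time, the planar Markus--Yamabe conjecture was proved by
Fe{\ss}ler~\cite{fessler}, Glutsyuk~\cite{glutsyuk} and
Gutierrez~\cite{gutierrez}, after Olech~\cite{olech} had reduced it to an
injectivity statement. In discrete time, Cima, Gasull and
Ma\~nosas~\cite{cgm99} proved the analogue for planar polynomial maps, and
presented Szlenk's rational counterexample, which has an orbit of period four.
There are also piecewise linear planar counterexamples~\cite{hassouneh},
counterexamples with horseshoes~\cite{horseshoes}, and polynomial
counterexamples in every dimension above two~\cite{ceghm}.

The known positive planar results use additional structure or reach weaker
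conclusions. They treat constant eigenvalues~\cite{chamberland}, embeddings
satisfying further topological conditions~\cite{agg}, or the fixed points of the
second iterate~\cite{agm}. A different and stronger hypothesis, which depends on
the coordinates, bounds the spectral radius of the entrywise absolute value of
the Jacobian; it is studied for difference equations in~\cite{cgm14}. We know of
no published result in which a positive bound on the eigenvalues alone, however
small, gives global stability of a general planar map.

Our proof borrows several classical ideas. Passing from a map to its Cayley
transform and its resolvents is standard for monotone operators~\cite{minty},
although our vector field is not monotone. The flux estimate in
Lemma~\ref{lem:polygon} is in the spirit of Bendixson's criterion and
of~\cite{olech}. For Lipschitz maps, which include the networks, we use only
textbook facts. For $C^1$ maps that are not Lipschitz, Lemma~\ref{lem:inverse}
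also uses the two published theorems stated in the Appendix.

\section{Methods}

We associate to the dynamics a vector field, and show that this field cannot
point into a convex polygon at all of its vertices. Two applications of this
fact bound the expansion of convex sets. The expansion bound then yields
invariant sets and a storage function.

Throughout, $|\cdot|$ is the Euclidean norm, $B_\delta$ is the closed disc of
radius $\delta$ about the origin, and sums of sets are Minkowski sums.

\subsection{Local Linear Operators and Their Spectra}

We consider the system
\begin{equation}\label{eq:system}
 x_{t+1}=f(x_t)+w_t
\end{equation}
with state $x_t$ and input $w_t$. It includes both the autonomous dynamics and
the block-structured state space model of~\cite{drgona}.

\begin{definition}
A map $f:\R^n\to\R^n$ is \emph{admissible} if it is globally Lipschitz or of
class $C^1$. Its \emph{spectral bound} is
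\[
 r(f)=\esssup_{x\in\R^n}\ \max\{|\lambda|:\lambda\in\mathbb C
 \text{ is an eigenvalue of }Df(x)\}.
\]
\end{definition}

A feedforward network $f_\theta$ with a Lipschitz activation $\sigma$ is
admissible. Its local linear operator in~\cite{drgona} is
$A^\star(x)=W_L\Lambda_{L-1}W_{L-1}\cdots\Lambda_0W_0$, where the $W_l$ are the
weights and the diagonal matrices $\Lambda_l$ hold the quotients
$(\sigma(z)-\sigma(0))/z$ at the pre-activations $z$.

\begin{remark}
For ReLU and leaky ReLU networks, $A^\star(x)=Df_\theta(x)$ almost everywhere.
Indeed, near almost every point each pre-activation either has a constant sign
or vanishes identically, and in the second case its slope multiplies a zero row.
Thus $r(f_\theta)$ is the largest spectral radius of the finitely many matrices
$A^\star$ on the linear regions of the network. For other activations our
results concern the Jacobian, not $A^\star$.
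\end{remark}

\begin{lemma}\label{lem:inverse}
Let $f:\R^2\to\R^2$ be admissible with $r=r(f)<1$. Then $h_t=\id+tf$ is a
homeomorphism of $\R^2$ for every $t\in[-1,1]$. The map
$(t,p)\mapsto h_t^{-1}(p)$ is continuous, and $h_t^{-1}$ is Lipschitz on bounded
sets, uniformly in $t$.
\end{lemma}

\begin{proof}
First let $f$ be $L$-Lipschitz. Almost everywhere,
$\det(I+tDf)\ge(1-r)^2$. An invertible $2\times2$ matrix satisfies
$\|A^{-1}\|_2=\|A\|_2/|\det A|$, so
\[
 \|(I+tDf)^{-1}\|_2\le M:=(1+L)/(1-r)^2 .
\]
Suppose that $h_t$ is a bi-Lipschitz bijection. It preserves null sets, so the
derivative of $h_t^{-1}$ is bounded by $M$ almost everywhere, and $h_t^{-1}$ is
$M$-Lipschitz. If $|t'-t|LM<1$, the Banach fixed-point theorem shows that
\[
 h_{t'}=\bigl(\id+(t'-t)f\circ h_t^{-1}\bigr)\circ h_t
\]
is also a bi-Lipschitz bijection. Starting from $h_0=\id$, we reach every
$t\in[-1,1]$. Continuity follows from
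$|h_{t'}^{-1}(p)-h_t^{-1}(p)|\le M|t'-t|\,|f(h_t^{-1}(p))|$.

Now let $f$ be $C^1$ and $|t|r<1$. The eigenvalues of $Dh_t$ have real part at
least $2\varepsilon:=1-|t|r$. By Theorem~\ref{thm:gvc}, $h_t$ is injective with
convex image. If it is not onto, some nonzero linear functional $\ell$ is bounded
above on the image. The vector field $Z(x)=\varepsilon x-h_t(x)+h_t(0)$ satisfies
the hypotheses of Theorem~\ref{thm:my}, so all its trajectories converge to $0$.
But $\ell(Z(x))>0$ whenever $\ell(x)$ is large, which is a contradiction.
Hence $(t,x)\mapsto(t,h_t(x))$ is a $C^1$ diffeomorphism of
$\{t:|t|r<1\}\times\R^2$, and the remaining claims follow.
\end{proof}

\subsection{The Rays of the Cayley Transform}

In this subsection $f:\R^2\to\R^2$ is admissible and $r=r(f)<1$. For $c\in\R^2$,
define
\[
 X=h_{-1}\circ h_1^{-1}-c,\qquad Y=X^{-1},\qquad z=Y(0).
\]
Both $X$ and $Y$ are locally Lipschitz. For $s\ge0$ and $t=(1-s)/(1+s)$,
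\[
 \id+sX=(1+s)\,h_t\circ h_1^{-1}-sc .
\]
Lemma~\ref{lem:inverse} therefore gives the following four properties.

\begin{enumerate}
\item[(P1)] The map $\id+sX$ is a homeomorphism for each $s\ge0$. Its inverse
\[
 a(p,s)=h_1\Bigl(h_t^{-1}\Bigl(\frac{p+sc}{1+s}\Bigr)\Bigr)
\]
extends continuously to $\R^2\times[0,\infty]$, with $a(p,\infty)=a(z,s)=z$.

\item[(P2)] If $a\ne a'$ and a vector $e$ satisfies $a'-a=\alpha e$ and
$X(a')-X(a)=\beta e$, then $\alpha\beta>0$. Otherwise $X$, or $\id+sX$ with
$s=-\alpha/\beta$, would not be injective.

\item[(P3)] For each bounded set there is $\gamma>0$ such that, for all $a,a'$ in
that set and all $s\ge0$,
\[
 |a-a'+s(X(a)-X(a'))|\ge\gamma s\,|X(a)-X(a')| .
\]

\item[(P4)] Almost everywhere, $\operatorname{div}Y\ge2\varepsilon$, where
$\varepsilon=(1-r)/(1+r)$. Indeed, the eigenvalues of $DY$ are
$(1+\lambda)/(1-\lambda)$ with $|\lambda|\le r$, and their real parts are at
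least $\varepsilon$.
\end{enumerate}

\begin{definition}
A \emph{ray} is a directed half-line $\{a+sX(a):s\ge0\}$ with $a\ne z$, or any
directed half-line starting at $z$. We write $C(p)$ for the set of unit
directions of the rays that contain $p$.
\end{definition}

The set $C(z)$ is the whole circle. For $p\ne z$ we have
$C(p)=\{d(p,s):0\le s\le\infty\}$, where, with $a=a(p,s)$,
\[
 d(p,s)=\frac{X(a)}{|X(a)|}\quad(s<\infty),\qquad
 d(p,s)=\frac{p-a}{|p-a|}\quad(s>0).
\]
The formulas agree for $0<s<\infty$, so $d$ is continuous on
$(\R^2\setminus\{z\})\times[0,\infty]$. Hence $C$ has a closed graph, and each
$C(p)$ is compact and connected. If two rays contain $p$ and have opposite
directions, (P2) forces their origins to coincide, and then $p=z$. Therefore
\begin{equation}\label{eq:arc}
 C(p)\text{ is a closed arc of length less than }\pi\text{ for every }p\ne z .
\end{equation}

\begin{lemma}\label{lem:polygon}
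The boundary of a convex polygon with nonempty interior cannot be oriented so
that every side lies on a ray having the direction of that side.
\end{lemma}

\begin{proof}
Suppose that $U$ is such a polygon. After a reflection, the orientation is
counterclockwise. We construct a periodic function of the direction of travel
that increases strictly at every vertex.

Put $e_\phi=(\cos\phi,\sin\phi)$ and $n_\phi=(\sin\phi,-\cos\phi)$, and let
$L_\phi$ be the supporting line of $U$ with outer normal $n_\phi$. At a vertex
$p$, let the incoming and outgoing sides have directions $e_{\phi_0}$ and
$e_{\phi_1}$, with $\phi_0<\phi_1<\phi_0+\pi$. Both lie in $C(p)$, so
by~\eqref{eq:arc},
\begin{equation}\label{eq:fan}
 p\in L_\phi\quad\text{and}\quad e_\phi\in C(p)
 \qquad\text{for all }\phi\in[\phi_0,\phi_1].
\end{equation}

\emph{Step 1: the point $z$ is interior to $U$.}
Otherwise $z=p+te_\phi$ for some $t>0$ and some $p,\phi$ as in~\eqref{eq:fan}.
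For $z\in\partial U$, use a side that contains $z$ and does not start there. For
$z\notin U$, use one of the two supporting lines through $z$. Then $C(p)$
contains both $e_\phi$ and $d(p,\infty)=-e_\phi$, contradicting~\eqref{eq:arc}.

\emph{Step 2: the periodic function.}
For $\varrho\ge0$ let
\[
 g(\varrho,\phi)=\max_{q\in U}q\cdot n_\phi-Y(\varrho e_\phi)\cdot n_\phi .
\]
By Step 1, $g(0,\phi)>0$. By~\eqref{eq:fan}, some ray of direction $e_\phi$ has
its origin $a\ne z$ on $L_\phi$, and then $g(|X(a)|,\phi)=0$. Let $R(\phi)$ be the
smallest zero of $g(\cdot,\phi)$. Since $g$ is continuous and periodic in $\phi$,
$R(\phi)\ge R_0>0$ for all $\phi$. Define
\[
 \Psi(\phi)=\int_0^{R(\phi)}g(\varrho,\phi)\,d\varrho .
\]
This function is $2\pi$-periodic. We obtain a contradiction by showing that
$\Psi(\phi_1)>\Psi(\phi_0)$ at each vertex $p$. Fix the vertex from now on.

\emph{Step 3: $R$ cannot decrease quickly.}
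For $\phi\in[\phi_0,\phi_1]$, let $s_\phi$ be the largest $s$ with
$d(p,s)=e_\phi$. It is finite because $z\notin L_\phi$. Put
$a_\phi=Y(R(\phi)e_\phi)\in L_\phi$. We claim that
\begin{equation}\label{eq:origin}
 a_\phi=a(p,s_\phi)=p-s_\phi R(\phi)e_\phi .
\end{equation}
Write $X(a(p,s_\phi))=\varrho e_\phi$, so that $\varrho\ge R(\phi)$. If
$\varrho>R(\phi)$, then (P2) gives $a_\phi=p-te_\phi$ with $t>s_\phi\varrho$.
Then $s=t/R(\phi)>s_\phi$ also satisfies $d(p,s)=e_\phi$, which is impossible.
This proves~\eqref{eq:origin}. By (P1), $a_\phi$ and $R(\phi)$ are bounded.

Parametrize the arc $C(p)$ by an interval of angles containing $[\phi_0,\phi_1]$.
Since $(p-z)\cdot n_{\phi_0}>0$, the angle of $d(p,\infty)$ is less than $\phi_0$.
The intermediate value theorem now gives $s_\phi>s_{\phi'}$ whenever
$\phi_0\le\phi<\phi'\le\phi_1$.

For such a pair, write $R,s,e$ and $R',s',e'$ for the values at $\phi$ and
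$\phi'$, and put $\eta=\phi'-\phi$. Suppose that $R'<R$. The number
$\lambda=(sR-s'R')/(R-R')$ satisfies $\lambda\ge s>0$ and
$(\lambda-s)R=(\lambda-s')R'$. By~\eqref{eq:origin},
\[
 a_\phi-a_{\phi'}+\lambda(Re-R'e')=(\lambda-s)R\,(e-e').
\]
Property (P3) gives $\gamma\lambda(R-R')\le\lambda R\eta$. Hence, in all cases,
\begin{equation}\label{eq:m}
 m:=\min\{R,R'\}=R+O(\eta).
\end{equation}
Here and in Step 4, the implied constants do not depend on $\phi$ and $\phi'$.

\emph{Step 4: a flux estimate.}
Apply the divergence theorem to the locally Lipschitz field $Y-p$ on the sector
$\{\varrho e_\psi:0\le\varrho\le m,\ \phi\le\psi\le\phi'\}$. Its straight sides
have outer normals $n_\phi$ and $-n_{\phi'}$, and
$(Y(\varrho e_\psi)-p)\cdot n_\psi=-g(\varrho,\psi)$. By (P4),
\[
 \int_0^m g(\varrho,\phi')\,d\varrho-\int_0^m g(\varrho,\phi)\,d\varrho
 +m\int_\phi^{\phi'}\bigl(Y(me_\psi)-p\bigr)\cdot e_\psi\,d\psi
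 \ \ge\ \varepsilon R_0^2\eta .
\]
The first integral is at most $\Psi(\phi')$, because $g(\cdot,\phi')\ge0$ on
$[0,R']$. The second equals $\Psi(\phi)+O(\eta^2)$, by~\eqref{eq:m} and
$g(R,\phi)=0$. By~\eqref{eq:origin} and~\eqref{eq:m}, the third integrand equals
$-sR+O(\eta)$, and $-sR\le0$. Thus
\[
 \Psi(\phi')-\Psi(\phi)\ge\varepsilon R_0^2\eta-O(\eta^2).
\]
Summing over finer and finer partitions of $[\phi_0,\phi_1]$ gives
$\Psi(\phi_1)-\Psi(\phi_0)\ge\varepsilon R_0^2(\phi_1-\phi_0)>0$.
\end{proof}

\begin{lemma}\label{lem:inward}
Let $S\subset\R^2$ be nonempty and compact, and let $s>0$. No translate of
$(h_1+sh_{-1})(S)$ lies in the interior of $\conv h_1(S)$.
\end{lemma}

\begin{proof}
Suppose that the translate by $-sc$ does, and form $X$ with this $c$. By
compactness, the translate lies in the interior of the convex hull $U_0$ of
finitely many points of $h_1(S)$, say $N$ of them. Then $p+sX(p)$ is interior to
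$U_0$ for every vertex $p$ of $U_0$. We shrink $U_0$ to a polygon excluded by
Lemma~\ref{lem:polygon}.

\emph{Step 1: rays near $z$.}
The property of $U_0$ persists under small changes of $c$. We may therefore
assume that $f$ is differentiable at $h_{-1}^{-1}(c)$, with spectral radius less
than one. Then $X$ is differentiable at $z$, and the eigenvalues of $DX(z)$ have
positive real parts. By Lyapunov's matrix theorem, after a linear change of
coordinates $X(a)\cdot(a-z)>0$ for all $a\ne z$ near $z$. By (P1), the origins of
all rays through $p$ tend uniformly to $z$ as $p\to z$. A ray through $p$ with
origin $a$ and direction $d$ has $d\cdot(p-z)=d\cdot(a-z)+|p-a|$. So there is a
disc $D$ centered at $z$ such that
\begin{equation}\label{eq:repel}
 d\cdot(p-z)>0\qquad\text{for all }p\in D\setminus\{z\},\ d\in C(p).
\end{equation}

\emph{Step 2: a compact family.}
Let $U\ne\{z\}$ be the convex hull of a nonempty finite set. The following
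conditions are equivalent.
\begin{enumerate}
\item[(a)] At each vertex $p$ of $U$ there are $d\in C(p)$ and $t>0$ with
$p+td\in U$.
\item[(b)] For each unit vector $n$ there are a maximizer $p\in U$ of $p\cdot n$
and a direction $d\in C(p)$ with $d\cdot n\le0$.
\end{enumerate}
Clearly (a) implies (b). Suppose that (a) fails at $p$. Then $p\ne z$, and
by~\eqref{eq:arc} the compact convex set $\conv C(p)$ is disjoint from the closed
cone generated by $U-p$. Strict separation gives an outer normal $n$ of $U$ at
$p$ with $d\cdot n>0$ on $C(p)$. After a small perturbation of $n$, the vertex
$p$ is the unique maximizer. So (b) fails.

Let $\mathcal U$ be the family of such sets $U\subset U_0$ that have at most $N$
vertices and satisfy these conditions. It contains $U_0$. No member lies in $D$,
since (a) would contradict~\eqref{eq:repel} at a vertex farthest from $z$.
Condition (b) passes to Hausdorff limits because $C$ has a closed graph. Hence
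$\mathcal U$ is compact, and it has a member $U$ of least perimeter, where the
perimeter of a segment is twice its length.

\emph{Step 3: the minimizer.}
By (a), $U$ is not a point. It is not a segment, since the rays given by (a) at
its ends would traverse it in opposite directions, contradicting~\eqref{eq:arc}.
So $U$ has nonempty interior. For each vertex $p_i$ choose $d_i\in C(p_i)$ as in
(a), and a \emph{target} $q_i=p_i+t_id_i$, $t_i>0$, which is either an interior
point of $U$ or an adjacent vertex.

Suppose that a vertex $p_j$ is not a target. Replace it by $p_j'=p_j+\eta d_j$
with small $\eta>0$. The new convex hull still contains every target, and
$d_j\in C(p_j')$. It therefore satisfies (a) and belongs to $\mathcal U$. It is a
proper convex subset of $U$, so its perimeter is smaller, a contradiction.

Thus every vertex is a target, and $p_i\mapsto q_i$ is a permutation sending each
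vertex to a neighbor. By~\eqref{eq:arc}, it does not exchange two vertices. It is
therefore a rotation by one step around $\partial U$, which contradicts
Lemma~\ref{lem:polygon}.
\end{proof}

\subsection{Expansion of Convex Sets}

We apply Lemma~\ref{lem:inward} first to a convex set and then to three of its
points. The constant $r^\star$ enters through the inequality
\begin{equation}\label{eq:mu}
 (\mu-1)(\mu-2)>3\qquad\text{for all }\mu>1/r^\star=(3+\sqrt{13})/2 .
\end{equation}

\begin{proposition}\label{prop:expansion}
Let $f:\R^2\to\R^2$ be admissible, and let $K$ be a compact convex set with
nonempty interior. If $\conv f(K)$ contains a translate of $\kappa K$, where
$\kappa>0$, then $\kappa\le r(f)/r^\star$.
\end{proposition}

\begin{proof}
Suppose not. Divide $f$ by a number strictly between $r(f)$ and $\kappa r^\star$,
and add a constant. We may then assume that $r(f)<1$ and
$\conv f(K)\supset\mu K$, with $\mu>1/r^\star>3$.

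\emph{Step 1: three functionals.}
Since $h_1+h_{-1}=2\,\id$, Lemma~\ref{lem:inward} shows that no translate of $2K$
lies in the interior of $\conv h_1(K)$. Equivalently, the convex and coercive
function
\[
 c\longmapsto\max_{|n|=1}\Bigl(c\cdot n+2\max_{x\in K}x\cdot n
 -\max_{x\in K}h_1(x)\cdot n\Bigr)
\]
is nonnegative. At its minimizer, the origin is a convex combination
$\sum_{j=1}^3\lambda_jn_j$ of maximizing directions, by Carath\'eodory's theorem.
Put $\ell_j(x)=\lambda_jn_j\cdot x$, so that $\ell_1+\ell_2+\ell_3=0$, and define
\[
 \alpha_j=\max_K\ell_j,\qquad \beta_j=\max_K(-\ell_j),\qquad
 m_j=\max_K\ell_j\circ h_1 .
\]
For these and the similar quantities below, omitting the index means summing over
$j$. Averaging the three maximizing expressions with the weights $\lambda_j$ gives
\begin{equation}\label{eq:first}
 m\le2\alpha .
\end{equation}
Also $\alpha>0$, since $K$ has interior points. Some $x\in K$ has
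$\ell_j(f(x))\ge\mu\alpha_j$. Hence
\begin{equation}\label{eq:second}
 m_j\ge\mu\alpha_j-\beta_j,\qquad\text{and so}\qquad\beta\ge(\mu-2)\alpha .
\end{equation}
In particular $\beta>\alpha$. If the $\ell_j$ were multiples of one functional, we
would have $\beta=\alpha$. So they span the dual plane, and every linear
functional is a nonnegative combination of two of them. Finally,
\eqref{eq:mu}--\eqref{eq:second} give
\begin{equation}\label{eq:third}
 (\mu-1)\beta>3\alpha\ge\tfrac32m .
\end{equation}

\emph{Step 2: three points.}
Choose $x_k\in K$ with $\ell_k(f(x_k))\le-\mu\beta_k$, for $k=1,2,3$. Put
\[
 v_k=h_1(x_k),\qquad \tau_j=\min_{k\ne j}\ell_j(v_k),\qquad
 \nu_j=\max_{k\ne j}\ell_j(x_k).
\]
Each inner sum below has two terms, and $\sum_{j\ne k}\ell_j=-\ell_k$. Therefore
\[
 \tau+m\ \ge\ \sum_j\sum_{k\ne j}\ell_j(v_k)
 =\sum_j\sum_{k\ne j}\ell_j(x_k)-\sum_k\ell_k(f(x_k))
 \ \ge\ \nu-\beta+\mu\beta .
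\]
By~\eqref{eq:third},
\begin{equation}\label{eq:room}
 \tau>\tfrac12m+\nu .
\end{equation}

\emph{Step 3: a forbidden translate.}
Let $y_k=(h_1+\frac12h_{-1})(x_k)=\frac12v_k+x_k$. We claim that
\begin{equation}\label{eq:small}
 \ell_j(y_k)\le\tfrac12m_j+\nu_j\qquad\text{for all }j,k .
\end{equation}
For $k\ne j$ this is immediate. For $k=j$ we use
$(\mu-3)(\alpha_j+\beta_j)\ge0$, then~\eqref{eq:second} and $\nu_j\ge-\beta_j$:
\[
 2\ell_j(y_j)=\ell_j(f(x_j))+3\ell_j(x_j)
 \le3\alpha_j-\mu\beta_j\le\mu\alpha_j-3\beta_j\le m_j+2\nu_j .
\]

Every triple of numbers with sum zero has the form $(\ell_j(c))_{j=1}^3$. So,
by~\eqref{eq:room} and~\eqref{eq:small}, a translate of $\{y_1,y_2,y_3\}$ lies in
the open set
\[
 T=\{p:\ell_j(p)<\tau_j\text{ for }j=1,2,3\}.
\]
Any linear functional is a nonnegative combination of two of the $\ell_j$, and is
then bounded above on $T$ by its value at $v_k$, where $k$ is the remaining index.
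Hence $T\subset\conv\{v_1,v_2,v_3\}$. This contradicts Lemma~\ref{lem:inward}
with $S=\{x_1,x_2,x_3\}$ and $s=\frac12$.
\end{proof}

\subsection{Dissipative Planar Dynamical Systems}

We can now prove the main result. The existence of an equilibrium is part of its
conclusion.

\begin{theorem}[Stability and dissipativity from eigenvalues]\label{thm:main}
Let $f:\R^2\to\R^2$ be globally Lipschitz or $C^1$, with
\[
 r(f)<r^\star=\frac{\sqrt{13}-3}{2}.
\]
Then $f$ has a globally asymptotically stable fixed point $\bar x$. Moreover,
there are compact convex sets $K_\delta$, increasing with $\delta\ge0$, such that
$\bigcap_{\delta>0}K_\delta=K_0=\{\bar x\}$ and the following hold.
\begin{enumerate}
\item[(i)] $f(K_\delta)+B_\delta\subset K_\delta$.
\item[(ii)] Every trajectory of~\eqref{eq:system} with
$\limsup_t|w_t|\le\delta$ satisfies $\operatorname{dist}(x_t,K_\delta)\to0$.
\item[(iii)] The system~\eqref{eq:system} is dissipative, with storage function
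$V(x)=\min\{\delta:x\in K_\delta\}$ and supply rate $|w_t|$:
\[
 V(x_{t+1})-V(x_t)\le|w_t| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\kappa$ with $r(f)/r^\star<\kappa<1$. Since $r(2f)<1$, the conclusions of
Lemma~\ref{lem:inverse} hold for all $|t|\le2$. Call a nonempty compact convex set
$K$ \emph{$\delta$-recurrent} if
\[
 K\subset\conv f(K)+B_\delta ,
\]
and let $K_\delta$ be the union of all $\delta$-recurrent sets. The convex hull of
finitely many such sets is $\delta$-recurrent, so $K_\delta$ is convex. If $K$ is
$\delta$-recurrent, so is the larger set $\conv f(K)+B_\delta$. This proves (i).

\emph{Step 1: $K_\delta$ contains no large disc.}
Suppose that a $\delta$-recurrent set $K$ contains a disc of radius greater than
$\delta/(1-\kappa)$. Then $B_\delta\subset(1-\kappa)K+c$ for some $c$, and
\[
 \kappa K+(1-\kappa)K=K\subset\conv f(K)+c+(1-\kappa)K .
\]
Comparing support functions gives $\kappa K\subset\conv f(K)+c$, contrary to
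Proposition~\ref{prop:expansion}. Any closed disc in the interior of $K_\delta$
lies in the convex hull of finitely many of its points, and hence in one
$\delta$-recurrent set. So $K_\delta$ contains no disc of radius greater than
$\delta/(1-\kappa)$.

\emph{Step 2: $K_\delta$ is compact.}
Suppose that $K_\delta$ is unbounded. Its closure then has a recession direction
$e$: it contains $x+te$ for all $x\in K_\delta$ and $t\ge0$. Take $e,n$
orthonormal. By Step 1, $x\cdot n$ is bounded on $K_\delta$. Since
$f(K_\delta)\subset K_\delta$, there is $M$ such that $|h_t(x)\cdot n|\le M$ for
all $x\in K_\delta$ and $|t|\le2$.

If $x\in K_\delta$ and $|f(x)\cdot e|\ge\frac12|x\cdot e|$, then
$h_t(x)\cdot e=0$ for some $|t|\le2$. So $x$ lies in the compact set
$\bigcup_{|t|\le2}h_t^{-1}(B_M)$. It follows that, for some constant $M'$,
\[
 |f(x)\cdot e|\le\tfrac12|x\cdot e|+M'\qquad\text{for all }x\in K_\delta .
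\]
On a $\delta$-recurrent set, the maximum $E$ of $|x\cdot e|$ therefore satisfies
$E\le\frac12E+M'+\delta$. So $x\cdot e$ is also bounded on $K_\delta$, a
contradiction.

Thus $K_\delta$ is bounded. If it is nonempty, its closure is $\delta$-recurrent.
Hence $K_\delta$ is compact, and together with (i) we obtain
\begin{equation}\label{eq:fixed}
 K_\delta=\conv f(K_\delta)+B_\delta .
\end{equation}

\emph{Step 3: the equilibrium.}
For $\delta=|f(0)|$, the set $\{0\}$ is $\delta$-recurrent, so $K_\delta$ is
nonempty. By (i) and Brouwer's theorem, $f$ has a fixed point $\bar x$. Then
$\bar x\in K_0$, and (i) gives $\bar x+B_\delta\subset K_\delta$ for every
$\delta\ge0$.

By Step 1, $K_0$ is a segment or a point, and $f$ maps it into itself. For
distinct $x,x'\in K_0$ we thus have $f(x)-f(x')=\lambda(x-x')$ with
$\lambda\in\R$. Injectivity of $h_t$ for $|t|\le2$ forces $|\lambda|<\frac12$.
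By~\eqref{eq:fixed}, the diameter of $K_0$ is at most half of itself. So
$K_0=\{\bar x\}$.

As $\delta'\downarrow\delta$, the sets $K_{\delta'}$ converge in the Hausdorff
metric to their intersection. Passing to the limit in~\eqref{eq:fixed} shows that
the intersection is $\delta$-recurrent. Hence
\begin{equation}\label{eq:right}
 \bigcap_{\delta'>\delta}K_{\delta'}=K_\delta .
\end{equation}

\emph{Step 4: trajectories.}
Suppose that $\limsup_t|w_t|\le\delta$. By (i), the trajectory stays in
$K_{\delta'}$ for some large $\delta'$. Its compact set $\Omega$ of limit points
satisfies $\Omega\subset f(\Omega)+B_\delta$. So $\conv\Omega$ is
$\delta$-recurrent and lies in $K_\delta$, which proves (ii).

Taking $w_t=0$ shows that $\bar x$ attracts every orbit. The sets $K_\delta$,
$\delta>0$, are invariant neighborhoods shrinking to $\bar x$, so $\bar x$ is
Lyapunov stable. Finally, $V$ is well defined by~\eqref{eq:right}, and (i) gives
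$V(x_{t+1})\le\max\{V(x_t),|w_t|\}$. This proves (iii).
\end{proof}

For ReLU networks, the storage function can be taken convex, with an explicit
decay rate.

\begin{corollary}[Decay rate of two-state ReLU dynamics]\label{cor:relu}
Let $f_\theta:\R^2\to\R^2$ be a ReLU or leaky ReLU network of any depth and width.
Suppose that the eigenvalues of $A^\star(x)$ have modulus at most $r$ for almost
every $x$. Let $f_0$ be the same network without its biases. Then
$b=\sup_x|f_\theta(x)-f_0(x)|$ is finite. For every $\kappa>r/r^\star$ there is a
convex, positively homogeneous function $V$, positive away from the origin, such
that the trajectories of~\eqref{eq:system} with $f=f_\theta$ satisfy
\[
 V(x_{t+1})\le\kappa V(x_t)+b+|w_t| .
\]
\end{corollary}

\begin{proof}
The activation is Lipschitz, so $b<\infty$ by induction over the layers. The map
$f_0$ is positively homogeneous, and hence
$f_0(x)=\lim_{s\to\infty}f_\theta(sx)/s$. Let $A_1,\dots,A_N$ be the Jacobians on
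the linear regions of $f_\theta$. For each $x$, the point $sx$ lies in one closed
region for arbitrarily large $s$, so $f_0(x)=A_ix$ for some $i$. Thus each linear
piece of $f_0$ is one of the $A_i$, and $r(f_0)\le r$.

Apply Theorem~\ref{thm:main} to $f_0/\kappa$, whose fixed point is the origin. The
set $K_1$ is compact and convex, contains $B_1$, and satisfies
$f_0(K_1)\subset\kappa K_1$. Its gauge $V(x)=\inf\{s>0:x\in sK_1\}$ is
subadditive, and satisfies $V(x)\le|x|$ and $V(f_0(x))\le\kappa V(x)$. The claim
follows.
\end{proof}

\begin{remark}
For a given ReLU network, the hypothesis is a finite test. The matrix $A$ of each
linear region, bounded or not, must satisfy $|\det A|\le r^2$ and
$r|\operatorname{tr}A|\le r^2+\det A$, where $r>0$. The regions are tested
separately, and no common Lyapunov function has to be found.
\end{remark}

\section{Case Studies}\label{sec:cases}

This section gives three exact constructions that show the limits of
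Theorem~\ref{thm:main}.

\subsection{A ReLU Network at the Threshold}

\begin{proposition}\label{prop:relu}
There is a bias-free ReLU network $f:\R^2\to\R^2$ with two hidden layers that has
an orbit of period three, and whose local eigenvalues all equal $\pm r^\star$.
\end{proposition}

\begin{proof}
Write $r=r^\star$, let $e_1,e_2$ be the standard basis, and put
\[
 Q=\begin{pmatrix}0&-1\\1&-1\end{pmatrix},\qquad
 \xi=\begin{pmatrix}1+r\\2+r\end{pmatrix},\qquad
 \varphi(x)=\ReLU\Bigl(\min\Bigl\{\frac{x_1}{1+r},\frac{x_2}{2+r}\Bigr\}\Bigr).
\]
Then $Q^3=I$ and $Qe_1=e_2$, and the images of the positive quadrant under
$I,Q,Q^2$ tile the plane. Define
\[
 f(x)=Qx-3r\sum_{k=0}^2\varphi(Q^{-k}x)\,Q^{k+1}\xi .
\]
The identities $s=\ReLU(s)-\ReLU(-s)$ and $\min\{s,t\}=s-\ReLU(s-t)$ express $f$
as a bias-free network with two hidden layers.

The map $f$ commutes with $Q$. It satisfies $f(Q^ke_1)=Q^{k+1}e_1$, so $e_1$ has
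period three. By~\eqref{eq:rstar}, $f(\xi)=r^2Q\xi$. The map is linear on the cone
spanned by $e_1,\xi$ and on the cone spanned by $\xi,e_2$, with respective matrices
\[
 A_1=\begin{pmatrix}0&-r^2\\1&-2r\end{pmatrix},\qquad
 A_2=\begin{pmatrix}1+2r&-1\\(1+r)^2&-1\end{pmatrix}.
\]
Indeed, $A_1e_1=e_2$, $A_2e_2=Qe_2$, and~\eqref{eq:rstar} gives
$A_1\xi=A_2\xi=r^2Q\xi$. The characteristic polynomials are $(\lambda+r)^2$ and
$(\lambda-r)^2$. The matrices on the other four cones are conjugates of these.
\end{proof}

The strict inequality in Theorem~\ref{thm:main} is therefore necessary. For
$\kappa>0$, the network $\kappa f$ has spectral bound $\kappa r^\star$ and the
orbit $\kappa^tQ^te_1$. So orbits can diverge at every spectral bound above
$r^\star$, and the factor $1/r^\star$ in Corollary~\ref{cor:relu} is optimal.
Taking $K=\conv\{e_1,Qe_1,Q^2e_1\}$ shows that
Proposition~\ref{prop:expansion} is optimal as well.

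\subsection{Smooth Dynamics Above the Threshold}

Neither smoothness nor invertibility improves the constant. The next construction
smooths and rescales the classical outer billiard map of a triangle.

\begin{proposition}\label{prop:smooth}
For every $r\in(r^\star,1)$ there is a $C^\infty$ diffeomorphism of the plane that
fixes the origin, has an orbit of period three, and whose local eigenvalues all
have modulus $r$.
\end{proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb C$ and let $\omega=e^{2\pi i/3}$. Put
$p_k=(r+\omega)\omega^k$ and $q_k=i(r-\omega)\omega^k$. For $j=0,1,2$, the real
inner products $q_{k+j}\cdot p_k$ are
\[
 \sqrt3\,r,\qquad\tfrac{\sqrt3}{2}(1-r-r^2),\qquad\tfrac{\sqrt3}{2}(r^2-r-1).
\]
The first is strictly the largest, because $r^2+3r>1$. Let $H$ be the convolution
of $p\mapsto\max_kq_k\cdot p$ with a radial mollifier of small support. Then $H$
is smooth and convex, its gradient is bounded, $\nabla H(p_k)=q_k$, and
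$\nabla H(0)=0$ by symmetry.

The maps $\Phi_\pm(p)=p\pm i\nabla H(p)$ have Jacobians $I\pm N$, where $N$ is the
Hessian of $H$ followed by a quarter turn. Thus $\operatorname{tr}N=0$ and
$\det N\ge0$, so the eigenvalues of $N$ lie on the imaginary axis. The maps
$\Phi_\pm$ are proper local diffeomorphisms of the plane, hence diffeomorphisms.

Put $f=r\,\Phi_+\circ\Phi_-^{-1}$. Its Jacobian $r(I+N)(I-N)^{-1}$ has eigenvalues
of modulus $r$. Since $\Phi_-(p_k)=2r\omega^k$ and $\Phi_+(p_k)=2\omega^{k+1}$,
the points $2r\omega^k$ form an orbit of period three.
\end{proof}

\begin{remark}
This construction also shows that Theorem~\ref{thm:main} does not reduce to a
contraction argument. Along the three half-lines where two of the $q_k\cdot p$
tie for the maximum, and away from the origin, $N$ is nilpotent and
$Df=r(I+2N)$. As the mollifier shrinks, such matrices $N$ become arbitrarily
large, with three fixed and distinct kernels. So products of two Jacobians have
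unbounded trace. For any $\kappa>0$, we can therefore choose the mollifier so that
$\kappa f$, whose spectral bound is $\kappa r$, is not nonexpansive in any norm.
\end{remark}

\subsection{Neural Dynamics with Three States}

Polynomial counterexamples in higher dimensions are known~\cite{ceghm}. The
following simple example shows that ReLU networks behave no better.

\begin{proposition}\label{prop:three}
For every $n\ge3$ there is a ReLU network $f:\R^n\to\R^n$ with $f(0)=0$ and
$r(f)=0$ that has an orbit of period three.
\end{proposition}

\begin{proof}
Let $\psi(s,t)=\ReLU(1-3|s|-3|t|)$, and put
\[
 f(x)=\psi(x_1-1,x_3)\,e_2+\psi(x_2-1,x_1)\,e_3+\psi(x_3-1,x_2)\,e_1 .
\]
The three terms have disjoint supports, and none depends on the coordinate in
which it points. Hence $(Df)^2=0$ wherever $Df$ exists. Direct evaluation gives
$f(0)=0$ and $e_1\mapsto e_2\mapsto e_3\mapsto e_1$.
\end{proof}

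\section{Conclusions}

We have determined the spectral radius below which the local linear operators of
a discrete-time system guarantee global stability. With one state the threshold
is $1$, by the contraction principle. With two states it is $(\sqrt{13}-3)/2$,
for ReLU networks, Lipschitz maps and smooth diffeomorphisms alike. With three or
more states there is no positive threshold. Below the planar threshold the system
is also dissipative, and its storage function has convex sublevel sets. Thus the
eigenvalues examined empirically in~\cite{drgona} give a rigorous certificate for
two-state ReLU dynamics, provided that every linear region is checked. It remains
open which restrictions on the architecture restore such a certificate in higher
dimensions.

\section*{Appendix}

\subsection*{Mathematical Background}

The following theorems are used only in Lemma~\ref{lem:inverse}, and only for
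maps that are not globally Lipschitz. The first is a special case of the main
result of~\cite{gvc}.

\begin{theorem}[Gutierrez and Van Chau~\cite{gvc}]\label{thm:gvc}
Let $h:\R^2\to\R^2$ be $C^1$. Suppose that, for some $\varepsilon>0$, no Jacobian
of $h$ has an eigenvalue in the real interval $(-\varepsilon,\varepsilon)$. Then
$h$ is injective and its image is convex.
\end{theorem}

\begin{theorem}[Fe{\ss}ler~\cite{fessler}, Glutsyuk~\cite{glutsyuk},
Gutierrez~\cite{gutierrez}]\label{thm:my}
Let $Z$ be a $C^1$ vector field on $\R^2$ with $Z(0)=0$. Suppose that the
eigenvalues of $DZ(x)$ have negative real parts for every $x$. Then every solution
of $\dot x=Z(x)$ converges to the origin.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{drgona}
J.~Drgo\v{n}a, A.~Tuor, S.~Vasisht, and D.~Vrabie, ``Dissipative deep neural
dynamical systems,'' arXiv:2011.13492, 2020.

\bibitem{lasalle}
J.~P. LaSalle, \emph{The Stability of Dynamical Systems}. SIAM, 1976.

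\bibitem{cgm99}
A.~Cima, A.~Gasull, and F.~Ma\~nosas, ``The discrete Markus--Yamabe problem,''
\emph{Nonlinear Analysis}, vol.~35, pp. 343--354, 1999.

\bibitem{fazlyab}
M.~Fazlyab, A.~Robey, H.~Hassani, M.~Morari, and G.~J. Pappas, ``Efficient and
accurate estimation of Lipschitz constants for deep neural networks,'' in
\emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{manek}
G.~Manek and J.~Z. Kolter, ``Learning stable deep dynamics models,'' in
\emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{goujon}
A.~Goujon, ``Universality of certifiably 1-Lipschitz ReLU networks,''
arXiv:2611.37762, 2026.

\bibitem{murari}
D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb, ``Universal approximation by
1-Lipschitz networks: The vector-valued case,'' arXiv:2612.03560, 2026.

\bibitem{fessler}
R.~Fe{\ss}ler, ``A proof of the two-dimensional Markus--Yamabe stability
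conjecture and a generalization,'' \emph{Annales Polonici Mathematici}, vol.~62,
pp. 45--74, 1995.

\bibitem{glutsyuk}
A.~A. Glutsyuk, ``Asymptotic stability of linearizations of a planar vector field
with a singular point implies global stability,'' \emph{Functional Analysis and
Its Applications}, vol.~29, pp. 238--247, 1995.

\bibitem{gutierrez}
C.~Gutierrez, ``A solution to the bidimensional global asymptotic stability
conjecture,'' \emph{Annales de l'Institut Henri Poincar\'e, Analyse Non
Lin\'eaire}, vol.~12, pp. 627--671, 1995.

\bibitem{olech}
C.~Olech, ``On the global stability of an autonomous system on the plane,''
\emph{Contributions to Differential Equations}, vol.~1, pp. 389--400, 1963.

\bibitem{hassouneh}
M.~A. Hassouneh, E.~H. Abed, and H.~E. Nusse, ``Robust dangerous border-collision
bifurcations in piecewise smooth systems,'' \emph{Physical Review Letters},
vol.~92, 070201, 2004.

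\bibitem{horseshoes}
``Explicit planar Markus--Yamabe counterexamples with certified topological
horseshoes,'' preprint, arXiv:2612.42923.

\bibitem{ceghm}
A.~Cima, A.~van den Essen, A.~Gasull, E.~Hubbers, and F.~Ma\~nosas, ``A polynomial
counterexample to the Markus--Yamabe conjecture,'' \emph{Advances in
Mathematics}, vol.~131, pp. 453--457, 1997.

\bibitem{chamberland}
M.~Chamberland, ``Characterizing two-dimensional maps whose Jacobians have
constant eigenvalues,'' \emph{Canadian Mathematical Bulletin}, vol.~46,
pp. 323--331, 2003.

\bibitem{agg}
B.~Alarc\'on, V.~Gu\'i\~nez, and C.~Gutierrez, ``Planar embeddings with a globally
attracting fixed point,'' arXiv:math/0703466, 2007.

\bibitem{agm}
B.~Alarc\'on, C.~Gutierrez, and J.~Mart\'inez-Alfaro, ``Planar maps whose second
iterate has a unique fixed point,'' arXiv:0706.2580, 2007.

\bibitem{cgm14}
A.~Cima, A.~Gasull, and F.~Ma\~nosas, ``On the global asymptotic stability of
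difference equations satisfying a Markus--Yamabe condition,'' \emph{Publicacions
Matem\`atiques}, extra volume, pp. 167--178, 2014.

\bibitem{minty}
G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke
Mathematical Journal}, vol.~29, pp. 341--346, 1962.

\bibitem{gvc}
C.~Gutierrez and N.~Van Chau, ``A remark on an eigenvalue condition for the global
injectivity of differentiable maps of $\R^2$,'' \emph{Discrete and Continuous
Dynamical Systems}, vol.~17, pp. 397--402, 2007.

\end{thebibliography}

\end{document}
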